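# Optimal Experiment Design for Causal Discovery from an Unknown Number of Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider non-adaptive causal structure learning when the experimenter does not know how many single-variable experiments will be affordable. She ranks the variables once, and experiments are run in that order until the budget ends. We ask by what factor the budget must grow for such a list to match the optimal design of every size. On trees the factor is exactly 2, in both the Bayesian and the minimax setting. In particular, for every tree, every prior and every $m$, the first $2m-1$ greedy interventions leave no more edges unoriented on average than the best $m$ interventions. When the undirected part of the essential graph has bounded clique number, the Bayesian factor for large budgets is at most $\mathrm e$, and no smaller constant holds for all clique numbers. Without a bound on the cliques it is exactly 4. The minimax factor is 4 already on forests.

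## 1. Introduction

Observational data determine a causal directed acyclic graph (DAG) only up to Markov equivalence, and interventions are needed to orient the remaining edges. Ghassami, Salehkaleybar and Kiyavash (2017) asked how to choose $m$ single-variable interventions, all in advance, so that few edges stay unoriented. For tree-like structures they proposed the ProBal algorithm. On trees of maximum degree $\Delta$, they proved an approximation ratio of order $\Delta m^{0.42}$, in the minimax setting and for the uniform prior.

The budget enters ProBal only through its stopping rule. The algorithm therefore produces a ranked list of targets, every prefix of which is a design. This is useful when a study may be cut short or extended, or when one list must serve laboratories with different resources. Optimal designs of different sizes, however, can be disjoint, so a list cannot always contain them all as prefixes. This raises two questions:

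1. How far down the best list must one go to match the optimal design of size $m$, for all $m$ at once?
2. Can such a list be found efficiently on trees?

**Contributions.** We call the factor in the first question the *price* of an unknown budget (Subsection 2.2). We obtain the following values.

| Undirected part of the essential graph | Bayesian price | Minimax price |
|---|---|---|
| Tree | $2$ | $2$ |
| Forest | $2$ | $4$ |
| Clique number at most $\omega$, where $\omega\ge2$ | at most $\mathrm e$, with limit $\mathrm e$ as $\omega\to\infty$ | $4$ |
| Any chordal graph | $4$ | $4$ |

Section 3 treats general structures without regard to computation. Section 4 gives $O(n^2)$-time algorithms for trees whose first $2m-1$ interventions are at least as good as the best $m$. This guarantee has no error term and needs no assumption on the degrees or the prior. It also yields lists with approximation ratio $O(\Delta)$ in the settings where ProBal has ratio $O(\Delta m^{0.42})$. For arbitrary priors, we show that no list has a constant ratio at equal budget, even when $\Delta=4$.

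**Related Work.** For a known budget, Ghassami et al. (2018) showed that the average number of oriented edges is submodular, so the greedy algorithm attains a $1-1/\mathrm e$ fraction of the optimum. Ghassami et al. (2019) use this guarantee for trees, and also solve the minimax problem on trees exactly for a known budget. After $k$ greedy steps, submodularity bounds the excess loss over the best $m$ interventions by $\mathrm e^{-k/m}$ times the number of edges. It does not show that any constant multiple of $m$ steps reaches the optimal loss.

Nested solutions have been studied in facility location since Mettu and Plaxton (2003). The closest work is that of Chrobak, Kenyon, Noga and Young (2008), whose size-competitive ratio is the model for our price. For incremental medians, they proved that the optimal ratio is 4 for deterministic algorithms and $\mathrm e$ for randomized ones. We use their bounds for online bidding, and the construction in Theorem 2 adapts theirs. Theorem 1 shows that small cliques allow a deterministic list to reach the randomized ratio. Theorem 4 goes below both ratios.

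Our minimax rule is a variant of ProBal, and is known as a heuristic for network dismantling (Braunstein et al., 2016). The bounds we know for it, including that of Ahluwalia and Mukhopadhyay (2026), are in terms of the order of the tree. Ours compares it with the optimum on the given tree. Berendsohn et al. (2022) proved a factor 2 for centroids under a different objective, the expected cost of adaptive search.

## 2. Model Description

### 2.1 Preliminaries

We assume faithfulness, no latent variables, and a correctly learned essential graph. Its undirected edges form a chordal graph $G=(V,E)$, possibly disconnected, with $n$ vertices and clique number $\omega$. The candidate structures are the acyclic orientations of $G$ without v-structures, which we call *moral orientations*. Every edge takes both directions among them. An intervention on a vertex reveals the directions of the edges incident to it.

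**Definition 1.** A *design* is a set $I\subseteq V$, each of whose vertices is intervened on in a separate experiment. It *resolves* an edge $f$ under a moral orientation $D$ if every moral orientation that agrees with $D$ on the edges incident to $I$ also agrees with $D$ on $f$. The number of unresolved edges is denoted $l(I,D)$.

We use the following result of Ghassami et al. (2018, Lemma 2). See Choo and Shiragur (2023) for a corrected proof.

**Fact 1.** Under a fixed $D$, the design $I\cup I'$ resolves an edge if and only if $I$ or $I'$ resolves it.

Let $A(D,f)$ be the set of vertices that individually resolve $f$. By Fact 1, a design resolves $f$ exactly when it meets $A(D,f)$. Choo and Shiragur (2023) characterize these sets. We need only one property, which has a short direct proof.

**Lemma 1.** *The set $A(D,f)$ induces a connected subgraph of $G$.*

*Proof.* The set $A=A(D,f)$ contains both ends of $f$. Let $C$ be the component of $G[A]$ containing them. Since $V\setminus A$ does not resolve $f$, some moral orientation $D'$ reverses $f$ and agrees with $D$ on all edges incident to $V\setminus A$.

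Let $D''$ follow $D'$ inside $C$ and $D$ elsewhere. It agrees with $D'$ on all edges incident to $C$. Hence each parent set and each triangle of $D''$ is as in $D$ or as in $D'$. So $D''$ has no v-structure and no directed triangle. It is acyclic, because a shortest directed cycle in a chordal graph is a triangle.

Now $D''$ reverses $f$ and agrees with $D$ at every vertex outside $C$. No such vertex resolves $f$, so $A=C$. ∎

### 2.2 Problem Definition

Given a prior $P$ on the moral orientations, the Bayesian and minimax losses are
$$L(I)=\sum_D P(D)\,l(I,D),\qquad W(I)=\max_D l(I,D).$$
Both are non-increasing in $I$ and additive over the components of $G$. By Lemma 1,
$$L(I)=\sum_{A}w_A\,\mathbf 1[A\cap I=\emptyset],\qquad w_A\ge0, \tag{1}$$
where $A$ ranges over nonempty connected vertex sets.

On a tree $T$, a moral orientation is determined by its root, and $A(D,f)$ is the path from the root to the head of $f$. The loss is 0 if the root lies in $I$. It is $|C|-1$ if the root lies in the component $C$ of $T\setminus I$.

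Ghassami et al. (2017) state their guarantees for the closely related quantities
$$\hat L(I)=\sum_C P(C)\,|C|,\qquad \hat W(I)=\max_C|C|,$$
where $P(C)$ is the probability that the root lies in $C$. The function $\hat L$ also has the form (1): for each ordered pair $(u,v)$, give weight $P(u)$ to the path from $u$ to $v$.

Fix one of the losses, and let $\mathrm{OPT}(m)$ be its minimum over designs of size at most $m$.

**Definition 2.** A *list* is an ordering $\sigma$ of $V$. Let $\sigma_k$ be the set of its first $k$ vertices, with $\sigma_k=V$ for $k\ge n$. Let $N_\sigma(m)$ be the least $k$ for which $\sigma_k$ has loss at most $\mathrm{OPT}(m)$.

**Definition 3.** The *price* of a class of graphs is the infimum of the numbers $\alpha$ with the following property. For some $m_0$, every graph in the class has a list with $N_\sigma(m)\le\alpha m$ for all $m\ge m_0$. In the Bayesian setting this must hold for every prior, and the list may depend on the prior.

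The threshold $m_0$ prevents lower bounds from resting on small budgets. Our upper bounds of 2 and 4 hold with $m_0=1$.

## 3. Optimal Solution

The standard doubling argument applies to both losses. Concatenate optimal designs of sizes $1,2,4,\dots$, omitting repeated vertices. If $2^{i-1}<m\le2^i$, then $N_\sigma(m)<2^{i+1}<4m$. So every price is at most 4. In this section we find when this bound can be improved.

### 3.1 Bayesian Setting

Randomized doubling replaces 4 by $\mathrm e$ in expectation. To remove the randomness, we cut the graph into many small pieces and let different pieces follow different random outcomes. A *chain* is an increasing sequence of designs.

**Lemma 2.** *Let $S^a_1\subseteq\dots\subseteq S^a_s$, for $a=1,\dots,p$, be chains contained in a set $U$, and let $q$ be a positive integer. There is a chain $S_1\subseteq\dots\subseteq S_s$ such that $S_1\supseteq\bigcap_aS^a_1$ and, for every $j$,*
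$$L(S_j)\le\frac1p\sum_aL(S^a_j),\qquad |S_j|\le\frac1p\sum_a|S^a_j|+q\omega+\frac{2s|U|}{q}.$$

*Proof.* Root a tree decomposition of $G$ whose bags are cliques. While more than $|U|/q$ vertices of $U$ remain, take a lowest node whose subtree contains more than $|U|/q$ of them. Add its bag to a set $Z$, and discard all vertices appearing in that subtree. There are at most $q$ steps. Thus $|Z|\le q\omega$, and each component $C$ of $G\setminus Z$ contains at most $|U|/q$ vertices of $U$.

Let $L_C$ be the part of the sum (1) with $A\subseteq C$. A connected set that avoids $Z$ lies in one component. Hence, for every $I$,
$$L(Z\cup I)=\sum_CL_C(I\cap C).$$

We now use a Shapley–Folkman rounding. Let $v_{C,a}\in\mathbb R^{2s}$ list the numbers $L_C(S^a_j\cap C)$ and $|S^a_j\cap C|$ for $j\le s$. Consider the polytope
$$z\ge0,\qquad \sum_az_{C,a}=1\ \text{ for each }C,\qquad \sum_{C,a}z_{C,a}v_{C,a}=\frac1p\sum_{C,a}v_{C,a}.$$
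It contains the constant vector $1/p$. At an extreme point $z$, the number of nonzero coordinates is at most the number of components plus $2s$. So, with at most $2s$ exceptions, each component $C$ has a single index $a(C)$ with $z_{C,a(C)}=1$.

Let $S_j$ consist of $Z$, the set $U\cap C$ for each exceptional $C$, and the set $S^{a(C)}_j\cap C$ for every other $C$. These sets form a chain containing $\bigcap_aS_1^a$. The exceptional components contribute at most $2s|U|/q$ vertices, which gives the size bound. Since each $L_C$ is non-increasing,
$$L(S_j)\le\sum_{C,a}z_{C,a}L_C(S_j^a\cap C)=\frac1p\sum_aL(Z\cup S^a_j)\le\frac1p\sum_aL(S_j^a).\qquad∎$$

The error in Lemma 2 grows with the range of budgets involved. We therefore apply it to overlapping windows of budgets, and pass from one window to the next at a random time.

**Theorem 1.** *For every $\varepsilon>0$ there is a constant $C_\varepsilon$ with the following property. For every chordal graph and every prior, some list satisfies $N_\sigma(m)\le(\mathrm e+\varepsilon)m$ for all $m\ge C_\varepsilon\omega$.*

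*Proof.* Fix an integer $k\ge15$ and set
$$H=k^2,\qquad \Gamma=(k+3)\mathrm e^{2k+1},\qquad q=\lceil8kH\Gamma\rceil,\qquad b_j=2kq\omega\,\mathrm e^{j/k}\quad(j\ge0).$$
Since $\mathrm e^{1/k}-1\ge1/k$,
$$\sum_{i<j}b_i\le kb_j. \tag{2}$$
Let $O_j$ be an optimal design for budget $\lfloor b_j\rfloor$, and let $\ell_j=L(O_j)$. For each residue $\phi$ modulo $k$, define the chain
$$B^\phi_j=\bigcup\{O_i:\ 0\le i<j+k,\ i\equiv\phi \bmod k\}.$$
The set $B_j^\phi$ contains some $O_i$ with $i\ge j$, so its loss is at most $\ell_j$. By (2), its average size over $\phi$ is at most $b_{j+k}=\mathrm e\,b_j$.

Call $\{tH,\dots,(t+1)H-1\}$ *block $t$*. By induction on $t$, we construct a chain $(S_j)$ on blocks $0,\dots,t$ such that:

- $L(S_j)\le\ell_j$ for all $j$;
- $|S_j|\le(\mathrm e+4/k)b_j\le 3b_j$ in block $t$;
- $|S_j|\le(\mathrm e+8/k)b_j$ in earlier blocks.

If Lemma 2 is applied with $s\le2H$ and $|U|\le\Gamma b_{tH}$, its error is at most
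$$q\omega+4H\Gamma b_{tH}/q\le b_{tH}/k. \tag{3}$$
For $t=0$, apply the lemma to the chains $B^\phi$ on block 0. By (2), their union has at most $kb_{H+k}\le\Gamma b_0$ vertices, so (3) gives the claim.

Suppose the claim holds for $t$. For each $\tau$ in block $t$ and each $\phi$, define a chain on blocks $t$ and $t+1$ by
$$R_j^{\tau,\phi}=\begin{cases}S_j,&j\le\tau,\\ S_\tau\cup B_j^\phi,&j>\tau.\end{cases}$$
Each $R_j^{\tau,\phi}$ has loss at most $\ell_j$. Let $\pi_j$ be the fraction of the values $\tau$ with $\tau\ge j$, so that $\pi_j=0$ in block $t+1$. The average size of $R_j^{\tau,\phi}$ is at most
$$\pi_j\Big(\mathrm e+\frac4k\Big)b_j+(1-\pi_j)\,\mathrm e\,b_j+\frac1H\sum_{\tau<j}3b_\tau\le\Big(\mathrm e+\frac{4\pi_j+3}{k}\Big)b_j.$$
The union of these chains has at most $(k+3)b_{(t+2)H+k}=\Gamma b_{tH}$ vertices. Apply Lemma 2 to them, and use its output on blocks $t$ and $t+1$. By (3), the size bounds hold for $t+1$. Every input chain begins with the old $S_{tH}$, so the output still contains the sets in earlier blocks. This completes the induction.

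Stop once the chain includes an index with $b_j\ge n$, and choose a list in which every $S_j$ is a prefix. For $b_0\le m\le n$, take the least $j$ with $b_j\ge m$. Then $\ell_j\le\mathrm{OPT}(m)$, and so
$$N_\sigma(m)\le|S_j|\le(\mathrm e+8/k)\,\mathrm e^{1/k}m.$$
The case $m>n$ is trivial. Taking $k$ large proves the theorem with $C_\varepsilon=2kq$. ∎

For the lower bounds we use online bidding. A *bid set* is a set $B\subseteq\{1,\dots,h\}$ containing $h$. For $j\le h$, let $\mathrm{pay}_B(j)$ be the sum of the elements of $B$ up to and including the least one that is at least $j$.

**Fact 2** (Chrobak et al., 2008; Theorem 4(b) of the arXiv version). For every $\varepsilon>0$ and all large $h$:

(a) for every bid set $B$, some $j$ has $\mathrm{pay}_B(j)\ge(4-\varepsilon)j$;

(b) for every distribution over bid sets, some $j$ has $\mathbb E\,\mathrm{pay}_B(j)\ge(\mathrm e-\varepsilon)j$.

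Let $c$ be a positive integer, and let $M_1,\dots,M_h$ be disjoint vertex sets with $|M_j|\ge cj$. We say that a design *bids $j$* if it contains at least $cj$ vertices of $M_j$.

**Lemma 3.** *For every list there is a bid set $B$ with the following property. For each $j$, any prefix that bids some $i\ge j$ contains at least $c\cdot\mathrm{pay}_B(j)$ vertices of $M_1\cup\dots\cup M_h$.*

*Proof.* Let $B$ consist of the values that the list bids before it bids any larger value. These are bid in increasing order. The first bid that is at least $j$ is the least element of $B$ that is at least $j$. By that time all smaller elements of $B$ have been bid, using disjoint sets of vertices. ∎

**Theorem 2.** *The Bayesian price of chordal graphs is 4. For every $\varepsilon>0$ there is an $\omega$ such that chordal graphs of clique number at most $\omega$ have Bayesian price at least $\mathrm e-\varepsilon$.*

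*Proof.* Take $h$ from Fact 2, fix positive integers $c$ and $R$, and let $\lambda$ be a large integer. Form a clique
$$Q=M_1\cup\dots\cup M_{h-1}\cup Y$$
from disjoint sets with $|M_j|=cj$ and $|Y|=ch$. Attach $\lambda^{h+1}$ leaves to each vertex of $Y$. Let $M_h$ consist of $Y$ and all the leaves.

For $j\le h$, a *$j$-transversal* consists of one vertex from each of $M_j,\dots,M_{h-1}$. It is empty when $j=h$. For each $j$-transversal $X$ and each $y\in Y$, orient the graph along the order $X$, $y$, the rest of $Q$, the leaves. Give this moral orientation weight $\lambda^{-j}$. We ignore the normalization of the prior, which scales all losses equally. Implied constants below do not depend on $\lambda$.

First, some design of size $cj$ has loss $O(\lambda^{h-j})$. For $j=h$, take $Y$, which resolves all leaf edges. For $j<h$, take $M_j$. In an orientation arising from an $i$-transversal with $i\le j$, a vertex of $M_j$ points to all of $Y$. This resolves every leaf edge, since reversing one would create a v-structure. Each remaining orientation has weight at most $\lambda^{-j-1}$ and loss $O(\lambda^{h+1})$.

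Second, a design $I$ that bids no $i\ge j$ has loss at least $\lambda^{h+1-j}$. Indeed, $I$ avoids some $j$-transversal $X$, and it avoids some $y\in Y$ together with all the leaves of $y$. Consider the orientation for $(X,y)$ and any leaf $u$ of $y$. Moving $u$ and then $y$ to the first two positions gives another moral orientation. It reverses $yu$ and changes only edges inside $X\cup\{y,u\}$. So all $\lambda^{h+1}$ leaf edges at $y$ are unresolved.

Now take $R$ disjoint copies of this graph with the product prior. For large $\lambda$, a design of loss at most $\mathrm{OPT}(Rcj)$ must bid some $i\ge j$ in every copy. By Lemma 3, each list gives bid sets $B_1,\dots,B_R$ such that
$$\frac{N_\sigma(Rcj)}{Rcj}\ge\frac1R\sum_{r=1}^R\frac{\mathrm{pay}_{B_r}(j)}{j}\qquad(1\le j\le h).$$
With $R=1$ and $c\ge m_0$, Fact 2(a) gives the first claim. With $c=1$ and $R\ge m_0$, Fact 2(b) gives the second, because the clique number $h(h+1)/2$ does not depend on $R$. ∎

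### 3.2 Minimax Setting

Theorem 1 has no minimax counterpart. Sharing an unknown budget among several trees already forces the factor 4.

**Theorem 3.** *The minimax price of forests is 4.*

*Proof.* Take $h$ from Fact 2 and a large integer $c$. Put $b=4(ch+h)$ and $\lambda=2b+2$. For $j\le h$, let the tree $T_j$ have a center adjacent to a set $M_j$ of $cj$ vertices, each of which carries $\lambda^j$ leaves. Let $G$ be the disjoint union of these trees.

Intervening on $M_j$ and all the centers shows that
$$\mathrm{OPT}(cj+h)\le\sum_{i\ne j}\lambda^i.$$
A design of size at most $b$ that bids no $i\ge j$ misses a vertex of each such $M_i$. Its loss is therefore at least $\sum_{i\ge j}\lambda^i-b$. This exceeds $\sum_{i\ne j}\lambda^i$, because $\lambda^j-\sum_{i<j}\lambda^i\ge\lambda/2>b$.

By Lemma 3, every list has a bid set $B$ with $N_\sigma(cj+h)\ge\min\{b,\,c\cdot\mathrm{pay}_B(j)\}$ for all $j$. By Fact 2(a), this is at least $(4-\varepsilon)cj$ for some $j$. Let $c\to\infty$ and then $\varepsilon\to0$. ∎

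**Remark 1.** The examples can be made connected by adding a vertex $z$ adjacent to all others. In the Bayesian case, let the prior make $z$ the root. Once $z$ is intervened on, both losses equal those of the original graph, so budgets shift by at most one. In particular, connected graphs of clique number 3 have minimax price 4.

## 4. Efficient Learning Algorithm

We turn to trees and forests. Following Ghassami et al. (2017), the *lobes* of a vertex are the components left when it is removed from its tree.

For non-uniform priors, balancing the probability of the lobes is not enough. Take a path with almost all the prior mass spread evenly over its first $K$ vertices, where $n\gg K^2$. One intervention, on vertex $K+1$, gives loss $O(K)$. ProBal repeatedly halves the first $K$ vertices, and its loss stays $\Omega(n/K)$ for $\Omega(\log K)$ interventions. We use the greedy rule instead.

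> **Algorithm 1 (greedy list).**
> **Input:** a forest and a distribution for the root of each tree.
> Set $I=\emptyset$.
> While $I\ne V$: choose $x\notin I$ minimizing $L(I\cup\{x\})$, append $x$ to $\sigma$, and add $x$ to $I$.
> **Output:** $\sigma$.

One depth-first search of the remaining forest gives the orders and probabilities of the lobes of all vertices. So each round takes $O(n)$ arithmetic operations, and the whole list takes $O(n^2)$. Ties may be broken arbitrarily.

### 4.1 Analysis

Let $\mathcal F$ be a family of subtrees of a forest. Let $\tau(\mathcal F)$ be the least size of a vertex set that meets every member. A *cluster* of $\mathcal F$ is a connected component of its intersection graph. The union of a cluster is a subtree, and different clusters have disjoint unions. Define
$$\Phi(\mathcal F)=\sum_{\text{clusters }\mathcal K}\big(2\tau(\mathcal K)-1\big)=2\tau(\mathcal F)-\#\{\text{clusters}\}.$$
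Thus $\Phi(\mathcal F)\ge1$ unless $\mathcal F$ is empty. Write $\mathcal F-y$ for the family of members that avoid the vertex $y$.

**Lemma 4.** *For every nonempty $\mathcal F$ and every vertex $x$, there is a vertex $y$ such that:*

*(a) every member of $\mathcal F$ containing $x$ also contains $y$;*

*(b) $\Phi(\mathcal F-y)\le\Phi(\mathcal F)-1$.*

*Proof.* If no member contains $x$, then (a) is vacuous, and we replace $x$ by any vertex of a member. Let $\mathcal K$ be the cluster whose union contains $x$. Let $O$ be a set of $t=\tau(\mathcal K)$ vertices meeting all members of $\mathcal K$, and let $T_O$ be the smallest subtree containing $O$. By minimality, $O$ lies in the union of $\mathcal K$, and hence so does $T_O$.

Choose $y$ to be the vertex of $T_O$ nearest to $x$. A member containing $x$ also contains a vertex of $O$. It therefore contains the path between them, which passes through $y$. This proves (a).

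Removing the members through $y$ affects only $\mathcal K$. Put $\mathcal K'=\mathcal K-y$. It suffices to show that $\tau(\mathcal K')\le t-1$ or that $\mathcal K'$ has at least two clusters, since either gives $\Phi(\mathcal K')\le2t-2$.

If $y\in O$, then $O\setminus\{y\}$ meets every member of $\mathcal K'$. If $y\notin O$, then $O$ meets at least two lobes of $y$, by the minimality of $T_O$. Suppose in this case that $\mathcal K'$ has at most one cluster. Its members then lie in a single lobe of $y$, so a proper subset of $O$ meets them all. This proves (b). ∎

**Theorem 4.** *On a forest, for every loss of the form (1) and every $m\ge1$, the greedy list satisfies*
$$L(\sigma_{2m-1})\le\mathrm{OPT}(m).$$

*Proof.* Let $x_1,x_2,\dots$ be the list, and let $O$ be an optimal design for budget $m$. Let $\mathcal F_0$ be the family of sets in (1) that meet $O$. Its total weight is
$$w(\mathcal F_0)=L(\emptyset)-\mathrm{OPT}(m),$$
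and $\Phi(\mathcal F_0)\le2m-1$.

While $\mathcal F_{i-1}$ is nonempty, apply Lemma 4 to it and $x_i$. Call the resulting vertex $y_i$, and put $\mathcal F_i=\mathcal F_{i-1}-y_i$. By part (a) and induction, all members of $\mathcal F_i$ avoid $x_1,\dots,x_i$. By part (b), $\mathcal F_r$ is empty for some $r\le2m-1$.

The members of $\mathcal F_{i-1}\setminus\mathcal F_i$ avoid $\sigma_{i-1}$ and contain $y_i$. Choosing $y_i$ in round $i$ would therefore have reduced the loss by at least their total weight. The greedy choice does at least as well, so
$$L(\sigma_{i-1})-L(\sigma_i)\ge w(\mathcal F_{i-1})-w(\mathcal F_i).$$
Summing over $i\le r$ gives $L(\emptyset)-L(\sigma_r)\ge w(\mathcal F_0)$. Hence $L(\sigma_r)\le\mathrm{OPT}(m)$. ∎

Since the theorem holds on forests, the budget need not be divided among the components in advance.

### 4.2 Minimax Setting

A *centroid* of a tree $C$ is a vertex whose lobes all have at most $|C|/2$ vertices. Every tree has one. The *centroid list* of $T$ is built by repeatedly removing a centroid of a largest remaining component. This takes $O(n^2)$ time. Unlike ProBal, it keeps the lobes separate and does not group them into two wings.

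**Theorem 5.** *On every tree and for every $m\ge1$, the centroid list satisfies $W(\sigma_{2m-1})\le\mathrm{OPT}(m)$. The same holds for $\hat W$.*

*Proof.* Suppose a component of order $s\ge1$ remains after $2m-1$ rounds. Then the components selected in the first $2m$ rounds all have order at least $s$. Under inclusion, they form a rooted tree with $2m$ nodes.

Let this tree have $a$ leaves and $u$ nodes with exactly one child. At most $a-1$ nodes have two or more children. Hence $2m\le2a+u-1$, which implies $a+u\ge m+1$.

Assign to each leaf $C$ the set $C$ itself. Assign to each node $C$ with a single child $C'$ the set $C\setminus C'$. This set is connected, since it consists of the centroid and its other lobes. Its order is at least $|C'|\ge s$. The assigned sets are pairwise disjoint, because incomparable nodes are disjoint and all nodes below such a $C$ lie inside $C'$.

We have found $m+1$ disjoint connected sets of order at least $s$. Every design of size at most $m$ misses one of them, and so leaves a component of order at least $s$. ∎

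Theorems 4 and 5 remove the dependence on $m$ from the approximation ratios known for ProBal.

**Corollary 1.** *Let $T$ have maximum degree $\Delta$, and let $1\le m\le\epsilon n$ with $\epsilon<1$. The first $m$ vertices of the centroid list are a $2\Delta/(1-\epsilon)$-approximation for $\hat W$. Under the uniform prior, the first $m$ vertices of the greedy list for $\hat L$ are a $2\Delta/(1-\epsilon)^2$-approximation for $\hat L$.*

*Proof.* Put $m'=\lceil m/2\rceil$ and root $T$. Repeatedly select a lowest vertex whose remaining subtree has more than $n/(m'+1)$ vertices, and discard that subtree. At most $m'$ vertices are selected, and they leave components of order at most $2n/m$. Since $2m'-1\le m$, both lists have loss at most $2n/m$ after $m$ steps.

Any $m$ interventions leave $n-m$ vertices in at most $\Delta m$ components. As in Ghassami et al. (2017), this gives $\hat W\ge(n-m)/(\Delta m)$ and, by Cauchy–Schwarz, $\hat L\ge(n-m)^2/(n\Delta m)$. Dividing gives the two ratios. ∎

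### 4.3 Optimality of the Factor 2

The following lower bound applies to all lists, however they are computed.

**Theorem 6.** *Let $h\ge3$ be an integer and let $K\ge1$.*

*(a) There is a tree of maximum degree 3 on which every list has $N_\sigma(m)\ge(2-2/h)m$ for some $m\ge2^h$, in the minimax setting.*

*(b) There are a tree of maximum degree 4 and a prior such that every list, for some $m\ge2^h$, needs at least $(2-2/h)m$ interventions to reach Bayesian loss at most $K\cdot\mathrm{OPT}(m)$.*

*Hence the price of trees is 2 in both settings.*

*Proof.* Let $T_0$ be the complete binary tree of depth $d=4h$, and let $V_j$ be its $2^j$ vertices at depth $j$. Give each vertex $v$ a *tail*, a pendant path starting at $v$ and including $v$. In (a), every tail is just $\{v\}$. In (b), the tail of $v\in V_j$ has $\lambda^{d-j}$ vertices, where $\lambda>K4^d$ is an integer, and the causal root is uniform on $V_d$.

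Say that $I$ *covers level $j$* if, for each $v\in V_j$, it meets the tail of $v$ or contains two proper descendants of $v$ in $T_0$. If $I$ does not cover level $j$, it avoids both the tail of some $v\in V_j$ and the subtree of $T_0$ rooted at one child of $v$.

Let $h\le j<2h$. We claim that any design reaching the target loss for $m=2^j$ covers level $j$.

- In (a), the largest components left by the design $V_j$ are the subtrees rooted at depth $j+1$. A design that does not cover level $j$ leaves one of these joined to its parent, so its loss is strictly larger.
- In (b), $L(V_j)\le2^d\lambda^{d-j-1}$. A design that does not cover level $j$ leaves a tail of order $\lambda^{d-j}$ joined to a vertex of $V_d$. Its loss is at least $2^{-d}\lambda^{d-j}>K\cdot L(V_j)$.

Given a list, let $I_j$ be its shortest prefix reaching the target for $m=2^j$. These prefixes are nested. Let $a_j$ be the fraction of vertices in $V_j$ whose tails meet $I_j$. Counting disjoint sets of vertices gives
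$$|I_j|\ge\sum_{i=h}^{j}a_i2^i+2(1-a_j)2^j.$$
Put $u_j=2^{-j}\sum_{i=h}^{j-1}a_i2^i$. Then $0\le u_j\le1$ and $a_j=2u_{j+1}-u_j$, so
$$\frac{|I_j|}{2^j}\ge2+u_j-a_j=2-2(u_{j+1}-u_j).$$
The sum over $h\le j<2h$ is at least $2h-2$. Some term is therefore at least $2-2/h$. ∎

**Remark 2.** Taking expectations in the last sum shows that randomizing the list does not reduce the factor 2. Since $K$ is arbitrary, part (b) also shows that no list extends Corollary 1 to arbitrary priors. Finally, the Bayesian lower bounds rest on finitely many strict inequalities between losses. They therefore persist when the priors are perturbed to be positive everywhere.

## 5. Conclusion

We determined how much is lost by ranking intervention targets before the budget is known. On a tree, $2m-1$ interventions from a simple list are as good as the best $m$, and no list improves the factor 2. For the Bayesian loss, the factor is at most $\mathrm e$ with bounded cliques, approaches $\mathrm e$ as the bound grows, and is 4 in general. For the minimax loss, it is 4 already on forests.

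Three questions remain open. We do not know the exact Bayesian price for a fixed clique number $\omega\ge3$, which lies between 2 and $\mathrm e$. We do not know whether the uniform prior on trees allows a factor below 2. Finally, Theorem 1 takes optimal fixed-budget designs as input, and it would be useful to attain its bound with a rule as simple as Algorithm 1.
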